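\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\vcentcolon=}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sqn}[1]{\|#1\|^2}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Compression and Data Similarity Revisited: a Short Proof and a Correction of the Convergence Theorem for Optimistic MASHA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Optimistic MASHA}
\institute{}
\maketitle

\begin{abstract}
Distributed methods for variational inequalities are limited mainly by the cost of communication. To lower this cost, Beznosikov and Gasnikov combined compression with data similarity in the method \texttt{Optimistic MASHA}. We give a one-page proof of their complexity bound, based on an unweighted sum of three squared distances. One parameter of their theorem has to be corrected: with the printed extrapolation weight $\alpha=1/2$ the statement is false, and we give a two-dimensional problem on which every run diverges. With $\alpha=1$, and for an interval of smaller weights, we prove the bound for the same algorithm, assumptions, range of momentum and stepsize formula.
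\end{abstract}

\section{Introduction}

Variational inequalities give a common language for minimization, saddle point and equilibrium problems. In large applications the operator is an average of local operators kept on different devices, and exchanging vectors takes most of the running time. Two standard remedies are to compress the messages and to use the fact that the local operators resemble each other.

Beznosikov and Gasnikov \cite{BG} use both remedies in \texttt{Optimistic MASHA}. Their main result \cite[Theorem 1]{BG} says that the method reaches accuracy $\varepsilon$ in
\begin{equation}\label{eq:rate}
O\left(\left[\frac1\gamma+\frac L\mu+\frac{\delta}{\sqrt\gamma\mu}\right]\log\frac1\varepsilon\right)
\end{equation}
iterations. Here $L$, $\mu$, $\delta$ are the Lipschitz, strong monotonicity and similarity constants, and $\gamma$ is the probability of an uncompressed round. Their proof expands $\sqn{z^{k+1}-z^*}$ over several pages and arrives at a Lyapunov function with five terms.

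\paragraph{}\textbf{Our contribution and related works.}
We give a short self-contained proof of \eqref{eq:rate}. Table~\ref{tab} compares it with the original one. The theorem of \cite{BG} cannot be proved word for word, because it prescribes the extrapolation weight $\alpha=1/2$, and with this weight the method can diverge (Proposition~\ref{prop}). The choice of $\alpha$ is the only thing we change. Theorem~\ref{th} holds for $\alpha=1$ with no additional hypothesis. It also covers $\alpha=1/2$ when the stepsize $\eta$ satisfies $2\eta L^2\le\mu$.

\begin{table}
\centering\small
\caption{The two arguments for the bound \eqref{eq:rate}.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Proof in \cite{BG}} & \textbf{This work}\\ \hline
Lyapunov function & four squares, one inner product & three squares\\ \hline
Its weights & depend on $\mu,\eta,\gamma$ & all equal to $1$\\ \hline
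Noise and extrapolation & split off and bounded separately & one second moment\\ \hline
Contraction & term by term & one comparison\\ \hline
\end{tabular}
\end{table}

The closest analyses follow the forward-reflected-backward method of Malitsky and Tam \cite{MT}, whose Lyapunov function contains the term $\langle F(z^{k-1})-F(z^k),z^k-z^*\rangle$ of indefinite sign. Variance reduction with negative momentum, and the use of $\sqn{w^k-z^*}$ in its analysis, are due to Alacaoglu and Malitsky \cite{AM}. Cai, Alacaoglu and Diakonikolas \cite{CAD} prove a linear rate for the reflected method of \cite{AM}. That method has a different estimator, and its bound does not separate $L$ from $\delta$. The iteration behind \texttt{Optimistic MASHA} comes from Kovalev et al.\ \cite{K}. Pichugin et al.\ \cite{P} study a version with $\alpha=1$ for monotone finite sums, again by telescoping the inner product above. Permutation compressors and their variance bound are due to Szlendak, Tyurin and Richt\'arik \cite{STR}.

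Our proof borrows two ideas from the deterministic theory. The first is to follow an auxiliary point instead of the iterate, as in the methods of Popov \cite{Popov} and Tseng \cite{Tseng}; Gidel et al.\ \cite{Gidel} obtain a linear rate for Popov's method in this form. The second is to compare distances to the solution with distances to the new proximal point, as in the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}. What we add is the observation that the extrapolation, the compression noise and the negative momentum all fit into one such comparison.

The failure of $\alpha=1/2$ also has a deterministic precedent. It is the classical weak instability of the two-step Adams--Bashforth scheme, and Ou, Themelis and Latafat \cite[Example 2.1]{OTL} show that the reflected method with $\alpha\le1/2$ does not converge for a rotation. We check that the instability survives strong monotonicity and the random momentum.

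\section{Problem setup and assumptions}

\subsection{Variational inequality}

Let $g:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Device $m\in\{1,\dots,M\}$ holds an operator $F_m:\R^d\to\R^d$, and $F\eqdef\frac1M\sum_{m=1}^MF_m$. The task is to find $z^*$ with
\begin{equation}\label{eq:VI}
\langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\qquad\text{for all }z\in\R^d,
\end{equation}
or equivalently $0\in F(z^*)+\partial g(z^*)$.

\subsection{Examples}

The choice $F=\nabla f$ with convex $f$ gives the minimization of $f+g$. The choice $F=(\nabla_xf,-\nabla_yf)$, $g=0$ with convex-concave $f$ gives the saddle point problem $\min_x\max_yf(x,y)$. The example in Section~\ref{sec:ex} is of the second kind.

\subsection{Assumptions}

We keep the three assumptions of \cite{BG}. Each is required for all $x,y\in\R^d$.

\begin{assumption}[Lipschitzness]\label{as:L}
$\norm{F(x)-F(y)}\le L\norm{x-y}$.
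\end{assumption}

\begin{assumption}[Strong monotonicity]\label{as:mu}
$\langle F(x)-F(y),x-y\rangle\ge\mu\sqn{x-y}$, where $\mu>0$.
\end{assumption}

\begin{assumption}[$\delta$-relatedness]\label{as:d}
$\norm{(F_m-F)(x)-(F_m-F)(y)}\le\delta\norm{x-y}$ for every $m$.
\end{assumption}

Under the first two assumptions \eqref{eq:VI} has exactly one solution \cite{BC}.

\section{Main part}

Algorithm~\ref{alg} lists the updates of \cite[Algorithm 1]{BG}. The point $z^{-1}$ is left implicit there, and we take $z^{-1}=z^0$. Every iteration uses a new permutation in the compressors and a new coin for $w^{k+1}$, and all these draws are independent. After the initialization, the devices send uncompressed vectors only when $w$ is refreshed.

\begin{algorithm}[h]
\caption{\texttt{Optimistic MASHA} \cite{BG}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} stepsize $\eta$, momentum and probability $\gamma$, extrapolation weight $\alpha$
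\State \textbf{Initialization:} $z^{-1}=w^{-1}=w^0=z^0\in\R^d$
\For{$k=0,1,2,\dots$}
\State $\delta_m^k=F_m(z^k)-F_m(w^{k-1})+\alpha[F_m(z^k)-F_m(z^{k-1})]$ on each device $m$
\State $\Delta^k=\frac1M\sum_{m=1}^MQ_m(\delta_m^k)+F(w^{k-1})$
\State $z^{k+1}=\prox_{\eta g}\big(z^k+\gamma(w^k-z^k)-\eta\Delta^k\big)$
\State $w^{k+1}=z^k$ with probability $\gamma$, and $w^{k+1}=w^k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Permutation compressors \cite{STR}]\label{def}
Let $e_1,\dots,e_d$ be the standard basis and let $q$ be a positive integer.
\begin{itemize}
\item If $d=qM$, draw a uniform permutation $\pi$ of $\{1,\dots,d\}$ and put
$Q_m(x)=M\sum_{i=q(m-1)+1}^{qm}x_{\pi_i}e_{\pi_i}$.
\item If $M=qd$, draw a uniform ordering $(\pi_1,\dots,\pi_M)$ of the multiset with $q$ copies of each of $1,\dots,d$ and put $Q_m(x)=d\,x_{\pi_m}e_{\pi_m}$.
\end{itemize}
\end{definition}

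We need one known property of these compressors. Its short proof is included in Appendix~\ref{app:A}.

\begin{lemma}[see \cite{STR}]\label{lem:Q}
Let $x_1,\dots,x_M\in\R^d$ have average $\bar x$, and let $X=\frac1M\sum_mQ_m(x_m)$. Then
\[
\E X=\bar x,\qquad \E\sqn{X-\bar x}\le\frac1M\sum_{m=1}^M\sqn{x_m-\bar x}.
\]
\end{lemma}

We can now state the corrected theorem. As in the proof in \cite{BG}, accuracy is measured in expectation. If $\delta=0$, the first entry of the minimum below is $+\infty$.

\begin{theorem}\label{th}
Let Assumptions~\ref{as:L}--\ref{as:d} hold. Run Algorithm~\ref{alg} with the compressors of Definition~\ref{def} and with
\begin{equation}\label{eq:par}
0<\gamma\le\frac18,\qquad 0<\eta\le\bar\eta\eqdef\min\left\{\frac{\sqrt{\alpha\gamma}}{2\delta},\frac1{8(L+\delta)}\right\}.
\end{equation}
Let $\alpha=1$, or more generally let $\alpha\in[\frac12,1]$ satisfy
\begin{equation}\label{eq:alpha}
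8(1-\alpha)^2\eta L^2\le\mu.
\end{equation}
Then for all $k\ge0$
\begin{equation}\label{eq:main}
\E\sqn{z^k-z^*}\le4\left(1+\frac1N\right)^{-k}\sqn{z^0-z^*},\qquad N\eqdef\max\left\{\frac6\gamma,\frac4{\eta\mu}\right\}.
\end{equation}
In particular, for $\eta=\bar\eta$ we have $\E\sqn{z^k-z^*}\le\varepsilon$ after
\[
O\left(\left[\frac1\gamma+\frac L\mu+\frac{\delta}{\sqrt\gamma\mu}\right]\log\frac1\varepsilon\right)
\]
iterations.
\end{theorem}

The proof is in Appendix~\ref{app:A}.

If $d=qM$, a device uploads on average $\frac1M+\gamma$ full vectors per iteration. Multiplying by the number of iterations gives the communication bound.

\begin{corollary}
In Theorem~\ref{th}, let $d=qM$, $M\ge8$, $\gamma=\frac1M$ and $\eta=\bar\eta$. The expected number of full vectors that a device uploads to reach accuracy $\varepsilon$ is
\[
O\left(\left[1+\frac L{M\mu}+\frac\delta{\sqrt M\mu}\right]\log\frac1\varepsilon\right).
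\]
\end{corollary}

This is the estimate of \cite[Corollary 1]{BG}, with the summand $1$ that comes from $1/\gamma$ written out.

\textbf{Discussion of the results in terms of the parameter $\alpha$.}
The proof of \cite[Lemma 3]{BG} reaches an inequality in which each term of the Lyapunov function carries its own factor. It then replaces all the factors by their maximum. But the term with the factor $\alpha$ is an inner product and can be negative, so the replacement is justified only if $\alpha$ is itself the maximum. This forces $1-\alpha\le\eta\mu/2$, which excludes $\alpha=1/2$.

Since $8\eta L\le1$, condition \eqref{eq:alpha} holds whenever $1-\alpha\le\sqrt{\mu/L}$, and in particular whenever $1-\alpha\le\eta\mu/2$. Thus Theorem~\ref{th} covers all the parameters for which that step of \cite{BG} is justified. For $\alpha=1/2$, condition \eqref{eq:alpha} reads $2\eta L^2\le\mu$. Section~\ref{sec:ex} shows that some restriction is necessary in this case. We do not claim that this one is sharp.

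\textbf{Discussion of the results in terms of the proof.}
Put $u^k=z^k-\eta(\Delta^k-F(z^k))$, so that $u^k$ contains both the extrapolation and the compression noise. For $\alpha=1$ the updates give
\[
\E_k\big[(u^k+w^k)-(u^{k+1}+w^{k+1})\big]\in\eta(F+\partial g)(z^{k+1}),
\]
where $\E_k$ conditions on the history up to the computation of $z^{k+1}$. So $u+w$ moves, on average, by an exact implicit step. By strong monotonicity, the expected decrease of $\sqn{u-x}+\sqn{w-x}$ is then larger for $x=z^*$ than for $x=z^{k+1}$. The decrease at $x=z^{k+1}$ involves neither $z^*$ nor $g$, and two second moments suffice to bound it.

\section{A counterexample for $\alpha=1/2$}\label{sec:ex}

Let $d=2$ and $g=0$, let $M$ be even, and give every device the same bilinear problem with quadratic regularization:
\begin{equation}\label{eq:ex}
f_m(x,y)=\frac\mu2x^2-xy-\frac\mu2y^2,\qquad F_m(x,y)=(\mu x-y,\ x+\mu y).
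\end{equation}
The solution is $z^*=0$. Assumptions~\ref{as:L}--\ref{as:d} hold with this $\mu$, with $L=\sqrt{1+\mu^2}$ and with any $\delta\ge0$.

\begin{proposition}\label{prop}
Let $\mu,\gamma\in(0,10^{-5}]$ and $0\le\delta\le\gamma$. Apply Algorithm~\ref{alg} to \eqref{eq:ex} with $\alpha=\frac12$ and $\eta=\bar\eta$, as prescribed in \cite[Theorem 1]{BG}. Then for every outcome of the random draws and all $k\ge0$,
\[
\norm{z^k-z^*}\ge\tfrac78\,(1+10^{-5})^k\,\norm{z^0-z^*}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:B}, and Theorem~\ref{th} does not depend on it. Every run with $z^0\ne z^*$ diverges, so the printed statement fails in expectation, in probability and almost surely. The case $M=10^5$ includes the recommended choice $\gamma=1/M$.

\section{Conclusion}

The complexity bound announced for \texttt{Optimistic MASHA} holds for all $0<\gamma\le1/8$ once the extrapolation weight is set to $1$, and it can fail for the weight $1/2$. After one change of variables, the bound follows from evaluating a sum of three squares at two points.

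\appendix

\section{Proof of Theorem \ref{th}}\label{app:A}

\begin{proof}[of Lemma~\ref{lem:Q}]
Fix a coordinate $j$. In both cases of Definition~\ref{def}, $X_j$ is the average of $(x_m)_j$ over a uniformly random set of devices of fixed size ($1$ in the first case, $q$ in the second). Hence $\E X_j=\bar x_j$. By convexity, $(X_j-\bar x_j)^2$ is at most the average of $(x_m-\bar x)_j^2$ over this set, and the expectation of that average is $\frac1M\sum_m(x_m-\bar x)_j^2$. Now sum over $j$. \qed
\end{proof}

For $x\in\R^d$ define
\begin{align*}
u^k&\eqdef z^k-\eta\big(\Delta^k-F(z^k)\big),\\
\Psi^k(x)&\eqdef\sqn{u^k-x}+\sqn{w^k-x}+\sqn{u^k-z^k}.
\end{align*}
Let $\E_k$ be the expectation conditional on the permutations of iterations $0,\dots,k$ and the coins of iterations $0,\dots,k-1$. These draws determine $z^k$, $w^k$, $u^k$ and $z^{k+1}$, while $u^{k+1}$ and $w^{k+1}$ remain random.

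\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{th}, for all $k\ge0$,
\[
\left(1+\tfrac1N\right)\E_k\Psi^{k+1}(z^*)\le\Psi^k(z^*).
\]
\end{lemma}

\begin{proof}
Write
\[
a=\norm{z^{k+1}-z^k},\qquad b=\norm{z^{k+1}-w^k},\qquad c=\norm{z^{k+1}-z^*},
\]
and $h=\eta\big(F(z^{k+1})-F(z^k)\big)$, so that $\norm h\le\eta La$. In the decrease $D(x)\eqdef\Psi^k(x)-\E_k\Psi^{k+1}(x)$ the terms $\sqn x$ cancel. Thus $D$ is affine, and
\begin{equation}\label{eq:affine}
D(z^*)=D(z^{k+1})+2\langle v,z^{k+1}-z^*\rangle,
\end{equation}
where $v\eqdef\E_k[u^k-u^{k+1}+w^k-w^{k+1}]$. We bound the two terms on the right.

\emph{The first term.} The rule for $w^{k+1}$ gives
\begin{equation}\label{eq:w}
\E_kw^{k+1}=w^k-\gamma(w^k-z^k),\qquad \E_k\sqn{w^{k+1}-z^{k+1}}=\gamma a^2+(1-\gamma)b^2.
\end{equation}
By Assumption~\ref{as:d} and $\alpha\le1$, each $\delta_m^{k+1}$ lies within $\delta(a+b)$ of the average $\frac1M\sum_i\delta_i^{k+1}$. So Lemma~\ref{lem:Q} gives
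\begin{equation}\label{eq:u}
\E_ku^{k+1}=z^{k+1}-\alpha h,\qquad \E_k\sqn{u^{k+1}-\E_ku^{k+1}}\le\eta^2\delta^2(a+b)^2.
\end{equation}
Add the squared bias to the variance, then use \eqref{eq:par} and $(s+t)^2\le4s^2+\frac43t^2$:
\[
\E_k\sqn{u^{k+1}-z^{k+1}}\le\big(\eta La+\eta\delta(a+b)\big)^2\le\Big(\frac a8+\frac{\sqrt\gamma\,b}2\Big)^2\le\frac{a^2}{16}+\frac{\gamma b^2}3.
\]
Since $\Psi^{k+1}(z^{k+1})=2\sqn{u^{k+1}-z^{k+1}}+\sqn{w^{k+1}-z^{k+1}}$ and $\gamma\le\frac18$, we get
\begin{equation}\label{eq:new}
\E_k\Psi^{k+1}(z^{k+1})\le\frac{a^2}4+\Big(1-\frac\gamma3\Big)b^2.
\end{equation}
On the other hand, $\sqn{u^k-z^{k+1}}+\sqn{u^k-z^k}\ge a^2/2$, so $\Psi^k(z^{k+1})\ge a^2/2+b^2$. Therefore
\begin{equation}\label{eq:first}
D(z^{k+1})\ge\frac{a^2}4+\frac{\gamma b^2}3.
\end{equation}

\emph{The second term.} Substituting the means from \eqref{eq:w} and \eqref{eq:u}, we find
\[
v=\big[z^k+\gamma(w^k-z^k)-\eta\Delta^k-z^{k+1}\big]+\eta F(z^{k+1})-(1-\alpha)h.
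\]
The bracket belongs to $\eta\,\partial g(z^{k+1})$, by optimality in the proximal step. The operator $F+\partial g$ is $\mu$-strongly monotone, and its value at $z^*$ contains $0$. Hence
\begin{equation}\label{eq:second}
2\langle v,z^{k+1}-z^*\rangle\ge2\eta\mu c^2-2(1-\alpha)\eta Lac\ge\eta\mu c^2-\frac{a^2}8.
\end{equation}
The last step is trivial for $\alpha=1$. In general it follows from \eqref{eq:alpha} and $2(1-\alpha)\eta Lac\le a^2/8+8(1-\alpha)^2\eta^2L^2c^2$.

\emph{Comparison.} By \eqref{eq:affine}, \eqref{eq:first} and \eqref{eq:second},
\[
D(z^*)\ge\frac{a^2}8+\frac{\gamma b^2}3+\eta\mu c^2.
\]
Apply $\sqn{y-z^*}\le2\sqn{y-z^{k+1}}+2c^2$ to $y=u^{k+1}$ and $y=w^{k+1}$, and use \eqref{eq:new} again:
\[
\E_k\Psi^{k+1}(z^*)\le2\,\E_k\Psi^{k+1}(z^{k+1})+4c^2\le\frac{a^2}2+2b^2+4c^2\le N\,D(z^*).
\]
By the definition of $D$, this is the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th}]
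The initialization gives $\Delta^0=F(z^0)$, so $u^0=z^0$ and $\Psi^0(z^*)=2\sqn{z^0-z^*}$. Moreover,
\[
\sqn{z^k-z^*}\le2\sqn{u^k-z^*}+2\sqn{u^k-z^k}\le2\Psi^k(z^*).
\]
Taking expectations in Lemma~\ref{lem:key} and iterating proves \eqref{eq:main}. Since $(1+1/N)^{-1}\le e^{-1/(N+1)}$, accuracy $\varepsilon$ is reached once $k\ge(N+1)\log(4\sqn{z^0-z^*}/\varepsilon)$. Finally, $\alpha\ge\frac12$ and $\gamma\le\frac18$ imply $1/\bar\eta\le8L+3\delta/\sqrt\gamma$. So for $\eta=\bar\eta$,
\[
N\le\frac6\gamma+\frac{32L}\mu+\frac{12\delta}{\sqrt\gamma\mu},
\]
which gives the stated number of iterations. \qed
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{app:B}

\begin{proof}
Identify $(x,y)$ with $z=x+iy\in\mathbb C$, so that $F(z)=(\mu+i)z$. All devices compress the same vector, so the average of their messages is exact and $\Delta^k=(\mu+i)(\frac32z^k-\frac12z^{k-1})$. Since $\delta\le\gamma$, the first entry of the minimum in \eqref{eq:par} is at least $1/\sqrt{8\gamma}>1$. Thus $\eta=\frac1{8(L+\delta)}$, and $\theta\eqdef\eta(\mu+i)-\frac i8$ satisfies
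\[
|\theta|\le\tfrac18\big(\mu+(L-1)+\delta\big)\le10^{-5}.
\]
The iteration becomes
\begin{align*}
z^{k+1}&=\Big(1-\frac{3i}{16}\Big)z^k+\frac i{16}z^{k-1}+\xi^k,\\
\xi^k&\eqdef\gamma(w^k-z^k)-\theta\Big(\frac32z^k-\frac12z^{k-1}\Big).
\end{align*}
Let $R_k=\max_{0\le j\le k}|z^j|$. Whatever the coins show, $w^k$ and $z^{k-1}$ are among $z^0,\dots,z^k$. Hence $|\xi^k|\le4\cdot10^{-5}R_k$.

Let $\lambda_1,\lambda_2$ be the roots of $t^2-(1-\frac{3i}{16})t-\frac i{16}$, with $|\lambda_1|\ge|\lambda_2|$. Then
\[
|\lambda_1\lambda_2|=\frac1{16},\qquad|\lambda_1+\lambda_2|^2=\frac{265}{256},\qquad|\lambda_1-\lambda_2|^2=\frac{|247-32i|}{256}=\frac{\sqrt{62033}}{256}.
\]
By the parallelogram law and $62033>(249+\frac1{16})^2$,
\[
(|\lambda_1|^2-1)(1-|\lambda_2|^2)=\frac{265+\sqrt{62033}}{512}-1-\frac1{256}=\frac{\sqrt{62033}-249}{512}>2^{-13}.
\]
As $|\lambda_2|^2\le\frac1{16}$, it follows that $|\lambda_1|^2>1+2^{-13}$. So $|\lambda_1|>1+6\cdot10^{-5}$ and $|\lambda_2|<\frac1{16}$.

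The sequence $s^k\eqdef z^k-\lambda_2z^{k-1}$ satisfies $s^{k+1}=\lambda_1s^k+\xi^k$. Suppose that $|s^0|\le\dots\le|s^k|$, which is trivially true for $k=0$. Then $|z^j|\le|s^k|+R_k/16$ for $0\le j\le k$, so $R_k\le\frac{16}{15}|s^k|$. Consequently
\[
|s^{k+1}|\ge\Big(1+6\cdot10^{-5}-\frac{64}{15}\cdot10^{-5}\Big)|s^k|\ge(1+10^{-5})|s^k|.
\]
By induction, both estimates hold for all $k$. It remains to note that $|s^0|\ge\frac{15}{16}|z^0|$ and $|z^k|\ge|s^k|-R_k/16\ge\frac{14}{15}|s^k|$. \qed
\end{proof}

\end{document}
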